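# A Polynomial-Time Approximation Scheme for the Maximum Termination Time of Diagonal-Free Timed Automata, Given the Classical Zone Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case execution time (WCET) of a timed automaton is usually computed by adding a clock that is never reset. This can enlarge the zone graph exponentially. We determine how much of this cost is necessary, for diagonal-free automata with arbitrarily many clocks and binary constants. The input includes the ordinary zone graph, built with maximal-bounds extrapolation and without inclusion tests. For every fixed $\varepsilon>0$, we compute a safe bound within a factor $1+\varepsilon$ of the WCET in time polynomial in that graph. The algorithm does not unroll the cycles of the graph, and it recognises an infinite WCET exactly. We also show that the exact threshold problem is NP-complete on this input. Finally, the degree of the polynomial must depend on $\varepsilon$ unless FPT = W[1].

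## 1. Introduction

The WCET of a timed automaton (TA) is the supremum of the times at which it can enter a final location. Computing it is at least as hard as deciding reachability, which is PSPACE-complete [2]. Tools nevertheless decide reachability on large models, because the zone graph is often small. This paper asks whether a small zone graph is also enough to obtain the WCET.

The standard method adds an observer clock $\delta$ and keeps it exact. Al-Bataineh, Reynolds and French [1] develop this method for cyclic automata, and name cycles with many iterations as its main remaining obstacle. To see the difficulty, consider the automaton
$$
l_0\xrightarrow{\;x\le B,\ \ y:=0\;}l_1\xrightarrow{\;x\le B,\ \ x:=0\;}l_2,
\qquad
l_2\xrightarrow{\;x\le 1\,\wedge\, y\le B,\ \ x:=0\;}l_2 ,
$$
where $l_2$ is final and $B\ge1$. Its zone graph has three nodes and its WCET is $2B$. After $i\le B$ iterations the upper bound of $\delta$ is $B+i$, so the observer creates $B+1$ zones at $l_2$. The example also shows that a zone can repeat while $\delta$ grows, although the WCET is finite. The fixed-point test of [1] (condition C4), read literally, would return $\infty$ here.

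There is a second cost, even without cycles. The bounds on the differences $\delta-x$ can take a number of combinations that is exponential in the number of clocks.

We show that both costs can be avoided at the price of an arbitrarily small relative error. Let $\mathcal A$ be a diagonal-free TA with binary constants. Let $G$ be its zone graph under maximal-bounds extrapolation, built without inclusion tests, and let $|G|$ be the size of this whole input.

1. A value $W$ with $\mathit{WCET}(\mathcal A)\le W\le(1+\varepsilon)\mathit{WCET}(\mathcal A)$ is computable in deterministic time $(|G|/\varepsilon)^{O(\varepsilon^{-9})}$. The exponent does not depend on the number of clocks (Theorems 5.4 and 6.1).
2. Deciding whether $\mathit{WCET}(\mathcal A)\ge D$ is NP-complete (Theorem 6.2).
3. Unless FPT = W[1], the exponent in item 1 cannot be made independent of $\varepsilon$ (Theorem 6.2).

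The graph $G$ may of course be exponential in $\mathcal A$. Our results concern the work that remains once it has been built.

The approximation rests on the following trade-off. Checking a proposed timing of a path takes much memory only when clocks of many very different ages are alive together. But the zone then records an exact maximal duration at each of those time scales. We show that these records make the omitted checks unnecessary, up to a factor $1+\varepsilon$.

**Related Work.** Courcoubetis and Yannakakis [3] solve the minimum and maximum delay problems on the region graph. Zone-based algorithms with an observer or a cost function are given by Behrmann et al. [4], by Bouyer, Colange and Markey [5], and in [1]. They explore enriched zones, and give no polynomial bound in the size of the ordinary zone graph. Cycle acceleration is studied by Comon and Jurski [6], by Hendriks and Larsen [7], and, for WCET, in [8].

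The closest work concerns Zeno runs. Herbreteau, Srivathsan and Walukiewicz [9] show that one added clock can enlarge a zone graph exponentially, and they decide the existence of a non-Zeno run with polynomial overhead instead. Herbreteau and Srivathsan [10] take the zone graph as part of the input, as we do, and show that this question is NP-complete under $LU$-extrapolation. We use their observation that reachable zones order the clocks. Our acceleration also builds on the analysis of blocking clocks and zero checks in [9]. Their question is whether time can diverge, whereas ours is how much time can pass.

Three techniques come from other fields. Our time marks are spaced as in the exponential histograms of Datar et al. [11]. We represent a set by its element of least random priority, as Cohen does [12]. Our final counting argument is of the kind used for mean porous sets [13].

Section 2 recalls timed automata and zones. Section 3 expresses the duration of a path through its zones, and Section 4 accelerates cycles. Section 5 presents the algorithm, Section 6 gives its complexity and the lower bounds, and Section 7 concludes. The proofs are in the appendix.

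## 2. Preliminaries

### 2.1. Timed Automata

A diagonal-free TA $\mathcal A$ has finitely many locations, an initial location, a set of final locations, a set $X$ of $n$ clocks, and finitely many transitions. A transition has a guard and a set of clocks that it resets. A guard is a conjunction of constraints $x\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,\ge,>\}$. Location invariants are absorbed into the guards of the adjacent transitions. We write $c_{\max}$ for the largest constant.

A run starts with all clocks at $0$. Each step lets some time pass and then takes a transition whose guard holds. The *duration* of a run is the sum of its delays.

**Definition 1.** $\mathit{WCET}(\mathcal A)$ is the supremum of the durations of the finite runs that end in a final location.

We assume that such a run exists. Making every location final gives the supremum over all runs used in [1].

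A *weak* step or run reads every strict inequality as non-strict. If some run follows a given sequence of transitions, then by convexity every weak run along it is a limit of runs.

### 2.2. The Zone Graph and The Extrapolation Abstraction

A zone is a set of valuations defined by bounds on clocks and on their differences. Fix integers $M(x)\ge0$, each at least as large as every constant compared with $x$. A single common bound is allowed. The reference clock, whose value is always $0$, has bound $0$.

The operator $\mathrm{Extra}_M$ acts on the canonical difference bound matrix of a zone. It drops a bound $c$ on $x-y$ if $c>M(x)$, and relaxes it to $x-y<-M(y)$ if $c<-M(y)$. We use the following known fact [14, 15]: $Z\subseteq \mathrm{Extra}_M(Z)$, and every valuation of $\mathrm{Extra}_M(Z)$ is region equivalent, for the bounds $M$, to a valuation of $Z$.

A node $u$ of the *zone graph* $G$ consists of a location and a nonempty zone $Z_u$. The root has the zone $\{\mathbf 0\}$. An edge lets time elapse, intersects with a guard, applies the resets, and applies $\mathrm{Extra}_M$. Only equal nodes are identified. We delete the nodes from which no final node is reachable, and assume that some edge remains, since otherwise the WCET is $0$. Let $N$ and $E$ be the numbers of nodes and edges.

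**Definition 2.** Let $e$ be an edge leaving $u$.

- $c_e(x)$ is the least upper-bound constant for $x$ in the guard of $e$, or $\infty$ if there is none.
- $\mathrm{lo}_u(x)=\min\bigl(M(x),\inf_{v\in Z_u}v(x)\bigr)$.
- $\mathrm{up}_e(x)$ is the supremum of $x$ over the time successors of $Z_u$ that satisfy the guard, if this is at most $M(x)$. Otherwise it is $\infty$.
- A *cut* of $u$ is the empty set or a set $\{y: Z_u\models y\ge x\}$ with $x\in X$.

A node has at most $n+1$ cuts, so a cut can be stored in $O(\log(n+1))$ bits. We write $\overline{Z_u}$ for the topological closure of $Z_u$.

**Lemma 2.1.**

(a) Every run to a final location follows a path of $G$, and every path from the root is followed by a run. The values $\mathrm{lo}_u$ and $\mathrm{up}_e$ do not change if $Z_u$ is replaced by the set of valuations reached along any one path from the root to $u$.

(b) Let $e$ lead from $u$ to $u'$. Then $\mathrm{lo}_u(x)\le c_e(x)$. If $e$ does not reset $x$, then $\mathrm{lo}_{u'}(x)$ is at least $\mathrm{lo}_u(x)$, and at least every lower-bound constant for $x$ in the guard.

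(c) A weak step along $e$ with delay $d$ from $v\in\overline{Z_u}$ ends in $\overline{Z_{u'}}$ and satisfies $v(x)+d\le \mathrm{up}_e(x)$.

(d) If $v\in\overline{Z_u}$, then every set $\{x:v(x)\ge\theta\}$ is a cut of $u$.

## 3. Reading the Duration of a Path from Its Zones

The timestamps of a path satisfy a system of difference constraints with coefficients of both signs. The zones allow us to eliminate the negative ones.

**Definition 3.** Let $e_1\cdots e_k$ be a path from the root, with nodes $u_0,\dots,u_k$. A *span* is a triple $(i,j,x)$ such that $i<j$, $c_{e_j}(x)<\infty$, and none of $e_{i+1},\dots,e_{j-1}$ resets $x$. Its *weight* is
$$c_{e_j}(x)-\mathrm{lo}_{u_i}(x).$$
A *chain* from position $a$ to position $b$ is a sequence of spans leading from $a$ to $b$, each starting where the previous one ends. Its weight is the sum of their weights.

By Lemma 2.1(b), weights are non-negative. Moving the start of a span to the right, which we call *trimming*, does not increase its weight.

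**Lemma 3.1.** Let $a<j$. Over the weak runs along $e_1\cdots e_j$, the supremum of the time between positions $a$ and $j$ equals the least weight of a chain from $a$ to $j$. It is $\infty$ if there is no such chain.

Thus the WCET is a supremum, over paths, of a minimum over chains. The zone graph already contains this minimum for any segment that starts at the last reset of a clock.

**Corollary 3.2.** If $e_a$ is the last edge before $e_j$ that resets $x$, then every chain from $a$ to $j$ weighs at least $\min\bigl(M(x),\mathrm{up}_{e_j}(x)\bigr)$.

## 4. Accelerating the Cycles of the Zone Graph

We call $G$ *tame* if the following holds in each strongly connected component. Every clock reset in the component has $\mathrm{lo}=0$ at all its nodes, and has no positive lower-bound constant on its edges. This is checkable in polynomial time.

**Lemma 4.1.** If $G$ is not tame, then $\mathit{WCET}(\mathcal A)=\infty$.

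From now on $G$ is tame. Along a closed walk, $\mathrm{lo}$ is then $0$ for the clocks that the walk resets. For the other clocks it is constant, by Lemma 2.1(b).

**Definition 4.** A *round* at $u$ is a nonempty closed walk from $u$ with two properties. Write $Y$ for the set of clocks that it resets.

1. Each $x\in Y$ has $c_e(x)\ge1$ on all edges $e$ up to and including its first reset.
2. After each prefix, the clocks not yet reset form a cut of the node reached.

A *block* is a sequence $\sigma_0\,f\,\sigma_1$. Here $\sigma_0$ and $\sigma_1$ are rounds at the same node $u$ with the same set $Y$, and $f$ is a *pump edge*: a new loop at $u$ that has no guard and resets $Y$. We put $c_f=\mathrm{up}_f=\infty$.

A *scheme* is a walk made of edges of $G$ and disjoint blocks. It is *accepting* if it leads from the root to a final node.

A delay before a pump edge stands for many iterations of $\sigma_1$, each taking little time. Spans and chains of a scheme are defined as in Definition 3. We write $\mathrm{val}(\pi)$ for the least weight of a chain from the first position of $\pi$ to the last.

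**Lemma 4.2.** Every accepting scheme $\pi$ satisfies $\mathrm{val}(\pi)\le \mathit{WCET}(\mathcal A)$.

A weak run along a scheme is *faithful* if its valuation at each node $u$ lies in $\overline{Z_u}$ and all steps inside rounds have delay $0$. Put
$$L=(3n+6)NE .$$

**Lemma 4.3.** For every weak run from $\mathbf 0$ along a path of $G$ from the root to a final node, there is a faithful run from $\mathbf 0$ of the same duration along an accepting scheme of length at most $L$.

**Theorem 4.4.** If $G$ is tame, then $\mathit{WCET}(\mathcal A)$ is the maximum of $\mathrm{val}(\pi)$ over the accepting schemes of length at most $L$. It is either $\infty$ or an integer at most $Lc_{\max}$.

## 5. A Zone-based Algorithm for Approximating WCET

There are still exponentially many short schemes. We build a nondeterministic *verifier* that guesses a scheme and its timing step by step. For fixed precision it uses $O(\log|G|)$ bits of memory, so its configurations can be searched in polynomial time.

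Let $\gamma\le1/16$ be a power of two, and let $D>0$ be a target duration. Put
$$R=4/\gamma,\qquad K=4R^3,\qquad \tau=\gamma D/L,\qquad P=L(1/\gamma-1).$$
Time advances in *ticks* of length $\tau$, numbered $0,\dots,P-1$. Note that $P\tau=(1-\gamma)D$.

To check a span, the verifier needs to know when its clock was last reset, and what the lower bound of that clock was at the start of the span. We treat the lower bounds first.

### 5.1. Remembering Lower Bounds

Storing a past node for each time scale would take about $\log^2|G|$ bits. However, lower bounds only increase between resets. Such a history can be summarised in logarithmic space, except on a small fraction of the time.

**Lemma 5.1.** Let $\Lambda$ be an explicitly given finite poset, and let $0<\eta<1$. There is a nondeterministic machine, called a *monitor*, with $O(R^2\eta^{-1}\log(2|\Lambda|P))$ bits of memory and transitions checkable in polynomial time, that behaves as follows. It reads a non-decreasing sequence $\lambda(0),\dots,\lambda(\ell-1)$ in $\Lambda$, where $\ell\le P$, and may pay integer *charges* as it goes. After $t$ symbols it displays a set of pairs $(q,h)$ with $q<t$ and $h\in\Lambda$.

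(a) Every computation has a *blind set* $\mathcal B\subseteq\mathbb R$ whose measure is at most the total charge. For all integers $0\le r<t\le\ell$, either $[r,t)\subseteq\mathcal B$, or some pair displayed after $t$ symbols satisfies $h\ge\lambda(r)$ and $t-q\ge(1-\gamma)(t-r)$.

(b) On every input, some computation pays at most $\eta\ell$ and displays only pairs with $h\le\lambda(q)$.

We take $\eta=\gamma/K$. For a node $u$ and a cut $O$ of $u$, let $\langle u,O\rangle$ be the vector equal to $\mathrm{lo}_u$ on $O$ and to $\infty$ elsewhere. The poset $\Lambda$ consists of these at most $N(n+1)$ vectors, ordered componentwise.

A monitor started at tick $p$ is kept together with the set $O$ of clocks not reset since that tick. At each tick it reads $\langle u,O\rangle$, where $u$ is the current node. This input is non-decreasing by Lemma 2.1(b). We shift its indices $q$ and its blind set by $p$, so that they refer to global tick numbers.

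### 5.2. Remembering Reset Times

Let $t$ be the number of ticks so far. Tick $p$ creates a *mark* $p$. Its *rank* $s(p)$ is the largest power of two dividing $p$, and $s(0)$ is the least power of two that is at least $P$. The mark is *due* while $0<t-p\le R\,s(p)$.

The verifier holds some of the due marks, grouped into consecutive *classes*. Each class $C$ has a monitor and a set $O_C$ of clocks, which are treated as older than its marks. When there are too many classes, a mark is *evicted*, and the checks that depend on it are never made.

> **Algorithm 1: the verifier for target $D$**
>
> Start at the root with $t=0$ and no classes. Guess a scheme edge by edge. Before each edge that is not part of a round, guess some number of ticks.
>
> **On a tick:**
>
> 1. Add the class $\{t\}$, with the set $X$ and a new monitor. Increase $t$ by one. Discard the marks that are no longer due.
> 2. Repeat the first applicable rule until neither applies.
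>    - *Merge.* If $C$ immediately precedes $C'$ and $M(x)<\tau(t-\min C')$ for all $x\in O_{C'}\setminus O_C$, unite the two classes. Keep the set of $C'$ and the monitor of $C$.
>    - *Evict.* If there are more than $K$ classes, discard a held mark of least rank.
> 3. Feed every remaining monitor its next symbol.
>
> A class that becomes empty is discarded at once, with its monitor.
>
> **On an edge $e$:** for every class $C$ and every $x\in O_C$, check
>
> - **(C1)** $\tau(t-\min C)\le \mathrm{up}_e(x)$;
> - **(C2)** if $c_e(x)<\infty$, then $h(x)+\tau(t-q)\le c_e(x)$ for every pair $(q,h)$ displayed by the monitor of $C$.
>
> Then remove the clocks reset by $e$ from the sets of all classes and monitors.
>
> **Reject** if a check fails, a stored set is not a cut of the current node, $t$ exceeds $P$, or the total charge exceeds $\gamma P$.
>
> **Accept** if an edge completes an accepting scheme and $t=P$.

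All the checks are necessary conditions for a valid timing. This gives one direction.

**Lemma 5.2.** If $\mathit{WCET}(\mathcal A)\ge D$, then Algorithm 1 has an accepting computation.

The other direction is the main step. Because of evictions, an accepted timing may violate many guards by a large factor. However, an eviction requires live clocks at many larger time scales. At each of those scales, (C1) and Corollary 3.2 force every chain to have nearly full weight on some nearby interval. We show that these intervals cover almost all of the time line.

**Lemma 5.3.** If Algorithm 1 accepts a scheme $\pi$, then $\mathrm{val}(\pi)\ge(1-8\gamma)D$.

> **Algorithm 2: approximating WCET**
>
> 1. If $G$ is not tame, return $\infty$.
> 2. Let $\gamma$ be the largest power of two that is at most $\varepsilon/18$.
> 3. For $D=1,\ 1+\gamma,\ (1+\gamma)^2,\dots$, up to the first value above $2Lc_{\max}$, search the configurations of Algorithm 1 for an accepting computation.
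> 4. If the last target is accepted, return $\infty$. If none is accepted, return $0$. Otherwise return $1+\gamma$ times the largest accepted target.

**Theorem 5.4.** For every diagonal-free TA $\mathcal A$ with zone graph $G$ as in Section 2.2, and every $0<\varepsilon\le1$, Algorithm 2 returns a value $W$ with
$$\mathit{WCET}(\mathcal A)\le W\le(1+\varepsilon)\,\mathit{WCET}(\mathcal A).$$

## 6. Complexity

Table 1 lists the memory of the verifier. We have $K=O(\gamma^{-3})$, $\eta^{-1}=O(\gamma^{-4})$, and $\log P=O(\log(|G|/\gamma))$.

| Component | Bits, in units of $\log(\lvert G\rvert/\gamma)$ |
|---|---|
| Current node, time and charge | $O(1)$ |
| Current block: base node, phase and two cuts | $O(1)$ |
| One bit for each due mark | $O(R)$ |
| Class boundaries, cuts and starting ticks | $O(K)$ |
| Monitors | $O(KR^2/\eta)=O(\gamma^{-9})$ |

*Table 1: Memory used by Algorithm 1.*

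**Theorem 6.1.** Algorithm 2 runs in deterministic time $(|G|/\varepsilon)^{O(\varepsilon^{-9})}$.

Under standard assumptions, neither the error nor the dependence of the exponent on $\varepsilon$ can be removed.

**Theorem 6.2.** Let the input be a diagonal-free TA and its zone graph as in Section 2.2.

(a) Deciding whether $\mathit{WCET}(\mathcal A)\ge D$ is NP-complete.

(b) Unless FPT = W[1], no algorithm achieves the guarantee of Theorem 5.4 in time $f(\varepsilon)|G|^{O(1)}$ with $f$ computable. Under the Exponential Time Hypothesis, none does so in time $f(\varepsilon)|G|^{o(1/\sqrt\varepsilon)}$.

The lower bounds hold for acyclic automata with unary constants, only upper-bound guards, and one zone per location.

*Remark.* The choice of extrapolation matters. The following acyclic variant of the reduction in [10] shows that no finite approximation ratio is possible in time polynomial in the $LU$ zone graph, unless P = NP.

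Given a CNF formula, first reset a clock $z$ after an arbitrary delay. For each variable, reset the clock of one of its two literals. For each clause, test that the clock of one of its literals is at most $0$. Finally test $z\le0$. The WCET is $\infty$ if the formula is satisfiable and $0$ otherwise. There are no lower-bound guards, so $LU$-extrapolation gives one zone per location.

## 7. Conclusion and Future Work

For diagonal-free timed automata, a WCET bound of any fixed relative precision costs only polynomially more than building the classical zone graph. Deciding a threshold exactly from that graph is NP-complete.

The algorithm has not been implemented, and its exponent is far too large for practical use. The best exponent lies between $\varepsilon^{-1/2}$, under the Exponential Time Hypothesis, and $\varepsilon^{-9}$. We have not treated location-dependent bounds or graphs pruned by inclusion. The minimum termination time also remains open. Upper bounds of clocks are not monotone between resets, so Lemma 5.1 does not apply to them.

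## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

(a) Region equivalence is a time-abstract bisimulation [2]. By induction and the fact quoted in Section 2.2, $Z_u$ contains the valuations reached along any path to $u$, and meets the same regions as they do. This remains true after letting time elapse and intersecting with a guard. The infimum and supremum of a clock over a zone are integers or infinite, so up to $M(x)$ they are determined by the regions met.

(b) Compute $\mathrm{lo}$ from the runs along a path to $u$ and along its extension by $e$, as (a) allows. A clock that is not reset does not decrease, and it satisfies the guard.

(c) Some step along $e$ starts in $Z_u$ and satisfies the guard as written. Its proper convex combinations with the weak step do so too. The weak step is their limit.

(d) For any clocks $x,y$, the zone $Z_u$ satisfies $x\le y$ throughout or $y\le x$ throughout. This holds at the root, and is preserved by time elapse, guards, resets and $\mathrm{Extra}_M$. If the given set is nonempty, let $x$ be a least element of it in this total preorder. The set then equals $\{y:Z_u\models y\ge x\}$. ∎

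### A.2. Proofs of Lemma 3.1 and Corollary 3.2

Let $t_0,\dots,t_j$ be the timestamps. Along a span $(i,i',x)$, the clock $x$ starts at $\mathrm{lo}_{u_i}(x)$ or more and reaches at most $c_{e_{i'}}(x)$. Hence $t_j-t_a$ is at most the weight of any chain.

For the converse, form the *constraint graph* on $\{0,\dots,j\}$. It has an arc $i\to i'$ of weight $w$ for each constraint $t_{i'}-t_i\le w$. These constraints come from the guards and from $t_{i-1}\le t_i$. The system is feasible, so $\sup(t_j-t_a)$ is the distance from $a$ to $j$.

Suppose this distance is finite, and take a simple shortest path. Let $a=i_0<i_1<\dots<i_r=j$ be the vertices at which it reaches a new maximum. The path enters $i_{m+1}$ by a forward arc from some $b\le i_m$. That arc comes from an upper bound $c$, on the edge $e_{i_{m+1}}$, for a clock $x$ last reset at $b$.

The part of the path from $i_m$ to $b$ uses only constraints of $e_1\cdots e_{i_m}$. Its weight is therefore at least $\sup(t_b-t_{i_m})$ over that prefix. The infimum of $x$ at position $i_m$ is at most $c\le M(x)$, so this supremum is $-\mathrm{lo}_{u_{i_m}}(x)$. Thus the part from $i_m$ to $i_{m+1}$ weighs at least as much as the span $(i_m,i_{m+1},x)$. These spans form the required chain.

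For the corollary, $t_j-t_a$ is the value of $x$ tested by $e_j$. Apply Lemmas 3.1 and 2.1(a). ∎

### A.3. Proof of Lemma 4.1

Take a closed walk that resets the offending clock and later passes the offending node or edge. Every traversal lasts at least one time unit. Repeat it any number of times and continue to a final node. By Lemma 2.1(a), a run follows the resulting path. ∎

### A.4. Proof of Lemma 4.2

Call an assignment of non-negative delays to the steps *admissible* if the total delay on each span is at most its weight.

Fix a finite $W$ with $0\le W\le\mathrm{val}(\pi)$. Let $T(j)$ be the minimum of $W$ and the weights of all chains from $0$ to a position at least $j$. Then $T$ is non-decreasing, starts at $0$ and ends at $W$. By trimming, $T(j)\le T(i)+w$ for every span from $i$ to $j$ of weight $w$. So $\pi$ has admissible delays with total $W$.

We remove the blocks one at a time, keeping this property. In a block $\sigma_0f\sigma_1$, let $\Delta$ be the total delay on $\sigma_0f$, and choose an integer $m>\Delta$. Replace $f$ by $m$ new copies of $\sigma_1$. Give the first step of each new copy the delay $\Delta/m$. Give their other steps, and all steps of $\sigma_0$, the delay $0$.

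Consider a span of the new scheme. If it ends by the end of $\sigma_0$, or starts no earlier than the original $\sigma_1$, it is an old span and its delay has not grown. Otherwise let $x$ be its clock.

*Case $x\in Y$.* Every round resets $x$, and $\mathrm{lo}(x)=0$ throughout the block. Suppose the span ends in a new copy. It can contain a positive delay only at the first step of that copy. If it does, its weight is at least $1>\Delta/m$ by Definition 4. Suppose instead that it ends in the original $\sigma_1$. Its part before $\sigma_1$ has no delay, and the rest is an old span of the same weight.

*Case $x\notin Y$.* Here $\mathrm{lo}(x)$ is constant on the block. If the span starts inside the block, move its start to the beginning of $\sigma_0$. If it ends in a new copy, move its end to the same edge of the original $\sigma_1$. This keeps the weight and does not reduce the delay. The result has the weight and delay of an old span.

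We end with a path of $G$ to a final node on which every chain weighs at least $W$. Lemma 3.1 gives $\mathit{WCET}(\mathcal A)\ge W$. ∎

### A.5. Proof of Lemma 4.3

We prove the following by induction on $m$. Let a walk $e_1\cdots e_k$ use at most $m$ distinct edges, and let a weak run along it start in the closure of its first zone. Then some scheme of length at most $m(3n+6)N$ has a faithful run with the same duration and the same first and last nodes and valuations.

The case $m=0$ is trivial. Let $H$ be the subgraph used by the walk. An edge lying on no cycle of $H$ is used once, and the parts before and after it share no edge. If there is such an edge, we apply the induction hypothesis to both parts.

Otherwise $H$ is strongly connected. Let $Y$ be the set of clocks that it resets. Let $j$ be the least index such that $e_j$ does not occur again. Then every edge of $H$ occurs in $e_j\cdots e_k$. Let $\Delta$ be the total delay of steps $1,\dots,j$, and let $v_0$ be the first valuation. Two facts hold.

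- The weak lower-bound guards of $H$ hold on $\overline{Z_u}$ for every node $u$ of $H$. For clocks in $Y$ this is tameness. For the others it follows from Lemma 2.1(b).
- The weak upper-bound guards of $H$ on a clock $x\notin Y$ hold whenever $x\le v_0(x)+\Delta$, because every edge occurs at or after position $j$.

Given a walk that resets all of $Y$, we *shorten* it as follows. Keep each edge that is the first to reset some clock, stop at the last such edge, and erase loops before and between the kept edges. The result has length at most $nN$ and resets all of $Y$. At each retained edge, a clock not yet reset had not been reset in the original walk either.

Now replace the first $j$ steps by three stages.

1. Follow the shortening of $e_1\cdots e_k$ with zero delays. No clock is larger than it was at the same edge in the original run, so the guards hold. Afterwards all clocks of $Y$ are $0$.

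2. If $\Delta>0$ and $Y\ne\emptyset$, choose a step $i\le j$ with positive delay, and let $u$ be its source. Shorten $e_i\cdots e_k$ and close it by a simple path in $H$. This gives a closed walk $\sigma$ at $u$, of length at most $(n+1)N$. Go to $u$ along a simple path in $H$ with zero delays. Take the block $\sigma f\sigma$, with delay $\Delta$ before $f$.

3. Go to the source of $e_j$ along a simple path in $H$ with zero delays. Take $e_j$, with delay $\Delta$ if $Y=\emptyset$ and with delay $0$ otherwise.

We verify stage 2. In the original run, every clock is positive from the delay of step $i$ until its next reset. So $\sigma$ has the first property of a round.

Choose an integer $r\ge\Delta$. Starting from the valuation after stage 1, traverse $\sigma$ exactly $r$ times, with delay $\Delta/r$ on each first step and $0$ elsewhere. By the two facts and the property just shown, this is a weak run. It ends in the valuation that $f$ produces, which therefore lies in $\overline{Z_u}$ by Lemma 2.1(c). After each nonempty prefix of the first traversal, the clocks not yet reset are exactly the positive ones. They form a cut by Lemma 2.1(d). Hence $\sigma$ is a round, and the new run is faithful.

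The three stages have length at most $(3n+6)N$ and duration $\Delta$. After them, the clocks outside $Y$ have their original values and the clocks of $Y$ are $0$. The original delays on $e_{j+1}\cdots e_k$ therefore still give a weak run. It has the original last valuation, because $e_j\cdots e_k$ resets all of $Y$. This remaining walk avoids $e_j$, so the induction hypothesis applies to it. ∎

### A.6. Proof of Theorem 4.4

In a faithful run, the delay on a span is at most its weight. So its duration is at most $\mathrm{val}(\pi)$. Lemmas 4.2 and 4.3 now give the equality, as there are finitely many schemes of length at most $L$. A chain in such a scheme has at most $L$ spans, each of integer weight at most $c_{\max}$. ∎

### A.7. Proof of Lemma 5.1

**The machine.** It guesses a power of two $H\le2P$ and rejects inputs longer than $H$. A *cell* of size $s$ and index $i$ is a set $\{is,\dots,(i+1)s-1\}\subseteq\{0,\dots,H-1\}$, where $s$ is a power of two. The cells form a binary tree. The *neighbours* of a cell are the adjacent cells of the same size.

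The *cone* of $t$ consists of the cells with $|i-\lfloor t/s\rfloor|\le R$. With each non-root cell, it contains the neighbours of that cell's parent.

Number the elements of $\Lambda$, and fix a prime $\varpi$ between $|\Lambda|$ and $2|\Lambda|$. The machine guesses $\alpha,\beta$ modulo $\varpi$, and orders the elements $h$ by their *priority* $(\alpha h+\beta)\bmod\varpi$, breaking ties by number. It also guesses two elements $\lambda_\bot,\lambda_\top$.

While reading symbol $t$, it stores a guessed element $h(Q)$ for each cell $Q$ in the cone of $t$. The *range* of $Q$ is the poset interval between the elements stored for the left and right neighbours of its parent. Missing neighbours, and both ends for the root, are replaced by $\lambda_\bot$ and $\lambda_\top$.

The element $h(Q)$ must lie in the range of $Q$. It is stored as its position $\rho(Q)\ge1$ in the priority order of that range, in a prefix code of length $2\lfloor\log\rho(Q)\rfloor+1$. The elements can be decoded from the largest cells down. Their total code length may not exceed a budget $b$, fixed below.

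At the first symbol of a cell $Q_0$, a machine that is not already paused may *pause* for the length of $Q_0$. It then pays $(2R+1)|Q_0|$. During the pause it stores only the cells of the cone that are larger than $Q_0$.

An element stored at two consecutive symbols must stay the same. If $h(Q)$ is stored at symbol $\min Q$, the machine checks $h(Q)\ge\lambda(\min Q)$ and *flags* $Q$. The flag is lost if the element is dropped. After $t$ symbols, the machine displays $(\max Q,h(Q))$ for each flagged cell with $\max Q<t$. Its memory is $O(b+\log(2|\Lambda|P))$.

**Property (a).** The blind set is the union of the pauses, viewed as real intervals, with each pause $Q_0$ extended by $R|Q_0|$ on both sides.

Given $r<t$, let $s$ be the largest power of two with $2(s-1)\le\gamma(t-r)$. Then $t-r<Rs$. Let $Q$ be the first cell of size $s$ with $\min Q\ge r$. It satisfies
$$\max Q\le r+2s-2\le r+\gamma(t-r)<t,$$
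and it lies in the cone of every symbol from $\min Q$ to $t-1$.

If no pause of size at least $s$ meets these symbols, then $Q$ is flagged and gives the required pair. Otherwise $[r,t)$ meets such a pause and is shorter than $Rs$, so it is blind.

**Property (b).** Take $H$ minimal with $H\ge\ell$, and extend the input to length $H$ by repeating its last element. Put $\lambda_\bot=\lambda(0)$ and $\lambda_\top=\lambda(H-1)$. Let
$$J(Q)=\{h:\lambda(\min Q)\le h\le\lambda(\max Q)\},\qquad g(Q)=\log|J(Q)|.$$
Choose $h(Q)$ to be the first element of $J(Q)$ in priority order. All checks then pass, and all displayed pairs satisfy $h\le\lambda(q)$.

Let $Q^*$ be the smallest cell containing the parent of $Q$ and that parent's neighbours. For the root, put $Q^*=Q$. The range of $Q$ contains $J(Q)$ and is contained in $J(Q^*)$.

Suppose that $\alpha,\beta$ are uniformly random, so that priorities are uniform and pairwise independent. For $y\ge1$, put $\theta=\min(\varpi,\lceil y\varpi/|J(Q)|\rceil)$. By Chebyshev's inequality, $J(Q)$ has no element of priority below $\theta$ with probability at most $1/y$. By Markov's inequality, $J(Q^*)$ has more than $2y^2|J(Q^*)|/|J(Q)|$ such elements with probability at most $1/y$. Hence $\rho(Q)$ exceeds this last number with probability at most $2/y$, and
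$$\mathbb E\log\rho(Q)\le g(Q^*)-g(Q)+O(1).$$

For a non-root cell $Q'$, put $d(Q')=g(\mathrm{parent}(Q'))-g(Q')\ge0$. Then $g(Q^*)-g(Q)$ is the sum of $d(Q')$ over $Q\subseteq Q'\subsetneq Q^*$. For fixed $Q'$, this condition forces either $Q=Q'$ or that the parent of $Q$ touches an end of $Q'$. There are at most four such $Q$ of each size. Therefore
$$\sum_Q|Q|\,\bigl(g(Q^*)-g(Q)\bigr)\le8\sum_{Q'}|Q'|\,d(Q')\le8H\log|\Lambda|,$$
where the last sum telescopes along each branch of the tree.

Each cell $Q$ lies in at most $(2R+1)|Q|$ cones. So for some $\alpha,\beta$, the code lengths of all $H$ cones add up to $O(RH\log(2|\Lambda|H))$. Fix these values.

Call a cell $Q_0$ *overloaded* if the cells of size at least $|Q_0|$ in the cone of $t\in Q_0$ need more than $b$ bits. This does not depend on the choice of $t\in Q_0$. Pause exactly on the maximal overloaded cells. The budget is then always respected.

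Every paused symbol has a cone of more than $b$ bits. So the total charge is $O(R^2H\log(2|\Lambda|H)/b)$. For a suitable $b=O(R^2\eta^{-1}\log(2|\Lambda|P))$, this is at most $\eta H/2\le\eta\ell$. ∎

### A.8. An Invariant of Algorithm 1

The *age* of a clock is the number of ticks since its last reset. A clock $x$ has *expired* if $\tau\cdot\mathrm{age}(x)>M(x)$. Every computation has the following invariant.

**(I)** Let $p$ be a mark of a class $C$, or the starting tick of its monitor. Then $O_C$ contains all clocks of age at least $t-p$, and its other clocks have expired. The monitor started no later than tick $\min C$.

New classes satisfy (I), and ticks, resets and the removal of marks preserve it. In a merge, a clock of $O_{C'}\setminus O_C$ has either expired by (I) or has age at least $t-\min C'$. In the second case it has expired by the merge condition. So merges preserve (I) too.

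### A.9. Proof of Lemma 5.2

Maximal durations of paths are integers or infinite, by Lemma 3.1. So some weak run along a path to a final node has duration at least $D$. Take the faithful run given by Lemma 4.3. Rounding its delays down to multiples of $\tau$ loses at most $L\tau=\gamma D$. At least $P$ ticks remain, and we keep exactly $P$ of them.

Let the verifier guess this scheme and these ticks. They determine the classes, and hence the input of every monitor. Let each monitor follow Lemma 5.1(b). At most $K$ monitors read any tick, so the total charge is at most $\eta KP=\gamma P$.

Every stored set consists of the clocks not reset since some tick. That tick belongs to a step with positive delay in the faithful run. The clocks in the set are therefore strictly larger than all the others, and the set is a cut by Lemma 2.1(d).

When an edge $e$ tests a clock $x$, its value in the faithful run is at least $\tau\cdot\mathrm{age}(x)$ and at most $\mathrm{up}_e(x)$. Let $x\in O_C$. If $x$ has expired, then $\mathrm{up}_e(x)=c_e(x)=\infty$, and there is nothing to check.

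Otherwise (I) gives $\mathrm{age}(x)\ge t-\min C$, which proves (C1). By (I), the clock has also not been reset since the monitor started. For a displayed pair $(q,h)$, it follows that $h(x)\le\mathrm{lo}_u(x)$, where $u$ is the node at which tick $q$ was spent. The clock was at least $\mathrm{lo}_u(x)$ on arrival there, and at least $\tau(t-q)$ time has passed since. This proves (C2). ∎

### A.10. Proof of Lemma 5.3

Measure all constants and weights in units of $\tau$. Let $T(j)$ be the number of ticks before edge $j$ of $\pi$. Fix a chain through the whole of $\pi$, of weight $w$. We show that $w\ge(1-7\gamma)P$. This suffices, because $P\tau=(1-\gamma)D$.

A span $(i,j,x)$ of the chain occupies the interval $I=[T(i),T(j))$. These intervals partition $[0,P)$.

**Step 1: a light span contains an evicted mark.** Suppose $I\neq\emptyset$. Let $s\ge1$ be the least power of two with $|I|\le Rs$, and let $p$ be the first multiple of $s$ in $I$. Then $p$ is due at time $T(j)$, and $T(j)-p\ge(1-\gamma/2)|I|$.

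Assume that $p$ is never evicted. At edge $j$ it belongs to some class $C$, and $x\in O_C$ by (I). Apply Lemma 5.1(a) to the monitor of $C$. Either $[p,T(j))$ is blind, or a displayed pair satisfies
$$h(x)\ge\lambda(p)(x)\ge\mathrm{lo}_{u_i}(x),\qquad T(j)-q\ge(1-\gamma)(T(j)-p).$$
In the second case, (C2) shows that the span weighs at least $(1-2\gamma)|I|$.

In the first case, raise its weight to at least $|I|$. At least half of such an interval is blind, and all blind sets together have measure at most $\gamma P$. So these increases add at most $2\gamma P$.

Call a span *light* if its weight is still below $(1-2\gamma)|I|$. We have shown:

$(*)$ The interval $I$ of a light span contains an evicted mark $p$ with $R\,s(p)\ge|I|$.

Define a measure $\mu$ by spreading the raised weight of each span uniformly over its interval. If the interval is empty, put the weight at the point $T(i)$. Then $\mu(\mathbb R)\le w+2\gamma P$.

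A *dyadic interval* is a set $[is,(i+1)s)$ with $i\in\mathbb Z$ and $s\ge1$ a power of two. Call such an interval $Q$ *dense* if $\mu(Q)\ge(1-4\gamma)|Q|$. Let $U$ be the union of the dense intervals. The maximal ones are disjoint, so
$$\mu(\mathbb R)\ge(1-4\gamma)|U|. \tag{1}$$
The interval of every span that is not light lies in $U$.

**Step 2: a point outside $U$ is near clocks of many scales.** Fix $y\in[0,P)\setminus U$. By $(*)$, some evicted mark $p$ satisfies $|y-p|\le R^2s(p)$. Among these marks, choose one of largest rank $s_0$, and let $t_0$ be the time of its eviction. Then $|y-t_0|\le2R^2s_0$, and:

$(**)$ A mark $p$ with $s(p)>s_0$ and $|y-p|\le R^2s(p)$ is never evicted.

Just before this eviction there are more than $K$ classes, and no merge applies. So each pair of consecutive classes $C,C'$ has a *witness* $x\in O_{C'}\setminus O_C$ with $M(x)\ge t_0-\min C'$. If its age were below $t_0-\min C'$, it would have expired by (I), contradicting this inequality. Applying (I) also to $C$, we obtain
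$$t_0-\min C'\le\mathrm{age}(x)<t_0-\max C,\qquad M(x)\ge t_0-\min C'. \tag{2}$$

The *scale* of a witness is the power of two $A$ such that its age lies in $[A,2A)$. A due mark $p$ with $t_0-p\in[A,2A)$ has rank at least $A/R$, so there are at most $R$ such marks. By (2), at most $R+1$ witnesses have the same scale.

All held marks are multiples of $s_0$, because a mark of least rank is being evicted. So at most one witness has age below $s_0$. The number of different scales $A\ge2R^2s_0$ is therefore at least
$$\frac{K-1}{R+1}-\log_2(2R^2)\ \ge\ 2R^2 .$$

**Step 3: each of these scales gives a dense interval.** Let $x$ be a witness of scale $A\ge2R^2s_0$. Let $e_a$ be its last reset before the eviction, and let $\ell=t_0-T(a)\in[A,2A)$ be its age. Note that $|y-t_0|\le A$. We find a dense interval of length $\gamma A/2$ within distance $4A$ of $y$.

*Case 1: some span of the chain has $|I|\ge\gamma A$, and the closure of $I$ meets $[T(a),t_0]$.*

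If this span were light, $(*)$ would give an evicted mark $p\in I$ with $s(p)\ge\gamma A/R\ge8s_0$. This mark would satisfy
$$|y-p|\le3A+|I|\le R|I|\le R^2s(p),$$
contradicting $(**)$. So the span is not light, and every dyadic interval inside $I$ is dense. The closure of $I$ has a subinterval of length $\gamma A$ that meets $[T(a),t_0]$. This subinterval contains the required dyadic interval.

*Case 2: there is no such span.*

Let $b$ be the last endpoint of the chain that the verifier passes before the eviction. The span starting at $b$ contains tick $t_0-1$, so $T(b)>t_0-\gamma A$. In particular $b>a$. Let $a'$ be the last endpoint of the chain with $a'\le a$. In the same way, $T(a')>T(a)-\gamma A$.

Let $p$ be the first multiple of $\gamma A/2$ that is at least $T(a)$. Then $p<T(b)$. The mark $p$ is still due at time $t_0$, because $t_0-p<2A=R\cdot\gamma A/2$. Its rank exceeds $s_0$ and $|y-p|\le3A$, so by $(**)$ it is never evicted.

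At edge $b$, the clock $x$ is in the set of the class of $p$. Hence (C1) gives $\mathrm{up}_{e_b}(x)\ge T(b)-p$. By (2), $\min C'$ is the first mark held at the eviction that is at least $T(a)$. So $\min C'\le p$, and (2) also gives $M(x)\ge T(b)-p$.

The edge $e_a$ is not a pump edge, because a clock reset by a pump edge is reset again before the next tick. The edge $e_b$ is not one either, because a span ends there. Deleting the pump edges turns $\pi$ into a path of $G$, and turns each span into a span of the same weight.

Apply Corollary 3.2 to the part of our chain from $a'$ to $b$, trimmed to start at $a$. It gives
$$\mu\bigl([T(a)-\gamma A,\ t_0]\bigr)\ \ge\ T(b)-p\ \ge\ \ell-\tfrac32\gamma A .$$
The dyadic intervals of length $\gamma A/2$ that meet this closed interval have total length at most $\ell+2\gamma A$. Since $\ell\ge A$ and $(1-\frac32\gamma)/(1+2\gamma)\ge1-4\gamma$, one of them is dense. It lies within distance $4A$ of $y$.

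**Step 4: counting.** For every $y\in[0,P)\setminus U$, we have found at least $2R^2=32/\gamma^2$ powers of two $A$ with the following property. Some maximal dense interval $Q$ has $A\le2|Q|/\gamma$, lies within distance $4A$ of $y$, and does not contain $y$.

For fixed $Q$ and $A$, such points $y$ have measure at most $8A$. Summing over the powers of two $A\le2|Q|/\gamma$, and then over $Q$, gives
$$\frac{32}{\gamma^2}\,\bigl|[0,P)\setminus U\bigr|\ \le\ \frac{32}{\gamma}\,|U| .$$
Hence $P\le(1+\gamma)|U|$. By (1), $w+2\gamma P\ge(1-5\gamma)P$, as required. ∎

### A.11. Proofs of Theorems 5.4 and 6.1

Step 1 of Algorithm 2 is correct by Lemma 4.1. For tame $G$, a rejected target satisfies $\mathit{WCET}<D$ by Lemma 5.2. An accepted target satisfies $\mathit{WCET}\ge(1-8\gamma)D\ge D/2$ by Lemmas 5.3 and 4.2.

By Theorem 4.4, the last target is therefore accepted exactly when the WCET is infinite. If no target is accepted, the WCET is an integer below $1$. Otherwise, the largest accepted target $D$ satisfies
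$$(1-8\gamma)D\le\mathit{WCET}<(1+\gamma)D .$$
Finally, $(1+\gamma)/(1-8\gamma)\le1+18\gamma\le1+\varepsilon$. This proves Theorem 5.4.

To check a block, the verifier stores its base node and guesses the cut $X\setminus Y$. In each round it maintains the cut of clocks not yet reset. At most $R$ marks of each rank are due at any time. These observations and Lemma 5.1 give Table 1. There are thus $(|G|/\varepsilon)^{O(\varepsilon^{-9})}$ configurations, and their transitions can be enumerated within a bound of the same form. The number of targets and their bit lengths are polynomial in $|G|/\varepsilon$. ∎

### A.12. Proof of Theorem 6.2

**Membership in NP.** Accept if $G$ is not tame. Otherwise guess an accepting scheme of length at most $L$, compute its value as a shortest path, and apply Theorem 4.4.

**The reduction.** Take a graph with vertices $1,\dots,\nu$ and at least one edge, and an integer $k$ with $2\le k\le\nu$. The automaton first passes through $S=2k(k-1)$ *slots*, one for each triple $(a,b,\pm)$ with $a\ne b$ in $\{1,\dots,k\}$. Slots with the same $a$ are consecutive. The clocks are $z$ and $x_{m,i}$, for $1\le m\le S$ and $1\le i\le\nu$.

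To *write* a value $r\in\{1,\dots,\nu\}$ in slot $m$, the automaton takes edges $(m,1),\dots,(m,\nu)$ and then a closing edge.

- Edge $(m,i)$ resets $x_{m,i}$. Its guard is $z\le1$ if $i<r$, and $z\le2$ otherwise.
- Edge $(m,\nu)$ also has the *covering guards* $x_{m',1}\le2(m-m')+1$, for all $m'\le m$.
- The closing edge has the guard $z\le2$ and resets $z$.

For each $a$, the automaton chooses a vertex $v_a$, which it remembers only during the slots $(a,\cdot,\cdot)$. It writes $v_a$ in the slots $(a,b,+)$ and $\nu+1-v_a$ in the slots $(a,b,-)$.

To *read* $i$ in slot $m$ is to test $x_{m,i}\le2(S-m)$. After the last slot, the automaton takes one transition for each pair $a<b$. This transition tests $z\le0$ and chooses adjacent vertices $v,v'$. It reads $v$ and $\nu+1-v$ in the slots $(a,b,\pm)$, and it reads $v'$ and $\nu+1-v'$ in the slots $(b,a,\pm)$. The last location is final.

In addition, every edge resets each $x_{m,i}$ whose own edge is still to come, or whose slot is read on that edge or earlier. We add a redundant guard $z\le2S$ and take $M(x)=2S$ for every clock. No run lasts longer than $2S$, so extrapolation changes nothing.

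**The value.** In a run of duration $2S$, slot $m$ occupies the time interval $[2m-2,2m]$, and all reads happen at time $2S$. Reading $i$ then requires that $x_{m,i}$ was reset at time $2m$. This forces $i\ge r$, where $r$ is the value written. The two signs together force each vertex read to equal the vertex written. So $v_1,\dots,v_k$ is a clique.

Conversely, given a clique, take edge $(m,i)$ at time $2m-1$ if $i<r$, and at time $2m$ otherwise. Close the slot at time $2m$. This gives a run of duration $2S$. Zero delays always give a run, and the WCET is an integer. So the WCET is $2S$ if there is a $k$-clique, and at most $2S-1$ otherwise.

**One zone per location.** Call a position *live* if it is the current position or the last reset of some clock. A zone is determined by the distances between live positions in the constraint graph of A.2. Here all weights are non-negative, and moving backwards costs nothing. Let $s_m$ be the closing position of slot $m$, with $s_0=0$.

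We first show that the zone at the end of a slot does not depend on the values written. Those values only affect the arcs $s_{m-1}\to(m,i)$ of weight $1$, since the arcs of weight $2$ are implied by the closing guard. Take a path between live positions that uses such an arc. Consider its initial part, up to and including the last such arc $s_{m-1}\to(m,i)$.

Suppose that the path starts at $(m',i')$ with $m'<m$. There is a run in which every slot lasts $2$ and all edges $(\cdot,i)$ are taken at the start of their slot. So the distance from $(m',i')$ to $s_{m-1}$ is at least $2(m-m')$. We may therefore replace the initial part, at no greater cost, by going back to $(m',1)$, along the covering arc to $(m,\nu)$, and back to $(m,i)$.

If the path starts in slot $m$ or later, use the covering arc from $(m,1)$ to $(m,\nu)$, of weight $1$, in the same way. Thus the arcs $s_{m-1}\to(m,i)$ are redundant. Inside a slot, the zone then depends only on the position and the value being written, and the location records both.

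All reads happen at the time of $s_S$. So reading $i$ in slot $m$ adds an arc $(m,i)\to s_S$ of weight $2(S-m)$, and the reset positions of slot $m$ cease to be live. Once the redundant arcs are removed, a path from outside these positions can enter them only at $(m,\nu)$. From there it reaches any $(m,i)$ at no cost. Hence the distances between the remaining live positions do not depend on $i$.

So $G$ has one node per location, and can be built in time polynomial in $\nu$.

**Conclusion.** The reduction proves NP-hardness. With $\varepsilon=1/(2S)=\Theta(k^{-2})$, a value $W$ as in Theorem 5.4 is at least $2S$ exactly when there is a $k$-clique. The $k$-clique problem is W[1]-hard [16], and under the Exponential Time Hypothesis it has no algorithm running in time $f(k)\nu^{o(k)}$ [17]. This proves (b). ∎
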